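# Counting Fixed-Parity Information Quantities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logarithmic decomposition of Down and Mediano, the entropy expressions without multiplicity on $n$ outcomes are the sets of atoms, and the co-informations of arbitrarily many variables are the ideals. They gave an algebraic condition which forces a co-information to keep one sign under all distributions, and anticipated a stronger result. We determine how much can be gained as $n\to\infty$. There are $(1+o(1))2^{\binom n{\lfloor n/2\rfloor}}$ fixed-parity co-informations, and their condition detects asymptotically all of them for odd $n$ and one half for even $n$. Among all entropy expressions without multiplicity, the proportion with fixed parity is $(1+1/\sqrt2)^{-(1+o(1))n\gamma^n}$, where $\gamma=4-2\sqrt2$. The direct extension of their condition detects only a fraction $\exp(-\Theta(n\gamma^n/\ln n))$ of these. We also give a new sufficient condition which detects almost all fixed-parity co-informations.

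## I. Introduction

The $I$-measure of Yeung [16] represents information quantities by sets, but it says little about their signs. The co-information [1], for instance, can be positive or negative. For three variables its sign is commonly read as the balance between **redundancy** and **synergy** [15], so it is useful to know when that sign follows from the structure of a system alone.

Down and Mediano refined the $I$-measure into **atoms** whose signs are known in advance [4]. In [3] they showed that the co-informations on a finite outcome space are the ideals of atoms. They also showed that the entropy expressions without multiplicity on $n$ outcomes are the $2^{2^n-n-1}$ sets of atoms. A quantity has **fixed parity** if its sign does not depend on the probabilities. For ideals they proved a sufficient condition, being *strongly fixed-parity*, and a necessary condition, not being *strongly mixed-parity*. They left the gap between the two open, and suggested that the sufficient condition could be relaxed.

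Here we measure this gap by counting. For co-informations, with no bound on the number of variables, the answer depends on whether $n$ is even or odd. For even $n$ the necessary condition is asymptotically exact and the sufficient condition loses a factor of two. For odd $n$ the roles are exchanged. For general entropy expressions without multiplicity, the sufficient condition loses a doubly exponential factor, whose logarithm we determine up to a constant. A new sufficient condition recovers the factor of two in the first setting and attains this order of gain in the second.

We know of no earlier asymptotic count of fixed-parity quantities. Kaced, Romashchenko and Vereshchagin [8] and Romashchenko and Zimand [12] give particular structural conditions under which a co-information of three variables is non-negative. Counting *all* ideals is essentially Dedekind's problem, solved asymptotically by Korshunov [10] and Sapozhenko [13] and refined by Jenssen, Malekshahian and Park [7]. The ideals we need form a doubly exponentially small fraction of the total, well below the error terms of those formulae, so they must be counted separately.

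Our methods owe much to earlier work. We use a Poisson description of the measure, an idea which Li [11] introduced to this subject in a different form. The count of ideals adapts the containers of Kleitman and Winston [9] and the layer-by-layer strategy of [7], [13]. The count of expressions follows the pattern of *entropic repulsion* established by Bolthausen, Deuschel and Zeitouni [2] for the lattice free field.

Appendix A collects facts about the measure and the standard inequalities we use. All proofs are in appendix B.

**Example 1.** Let $X,Y$ be bits, and label the outcomes $00,01,10,11$ by $1,2,3,4$. For $Z=\mathrm{XOR}(X,Y)$, the co-information $I(X;Y;Z)$ has ideal $\langle123,124,134,234\rangle$, and the sufficient condition shows that it is never positive. For the OR gate the ideal is $\langle14,123\rangle$, and the necessary condition shows that both signs occur [3]. The mutual information $I(X;Y)$ has ideal $\langle14,23\rangle$. It is never negative, but neither condition decides this.

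Section II restates strong parity as a family of integer inequalities, and section III relaxes them. Section IV gives the two counting theorems.

## II. A Combinatorial Perspective on Parity

### A. Information quantities inside $\Delta\Omega$

Throughout, $\Omega=\{1,\dots,n\}$, logarithms are natural, and asymptotic statements refer to $n\to\infty$. For a set $W$ we write $w=|W|$, and $W\pm i$ for the result of adding or removing $i$. The next two definitions follow [3], [4].

**Definition 2.** An **atom** is a set $S\subseteq\Omega$ whose **degree** $|S|$ is at least 2, and $\Delta\Omega$ is the set of atoms. Given a distribution $p$ on $\Omega$, put
$$\mu(S)=\sum_{T\subseteq S}(-1)^{|S|-|T|}p(T)\ln p(T),\qquad \mu(R)=\sum_{S\in R}\mu(S)\quad(R\subseteq\Delta\Omega).$$
An **ideal** is a non-empty set of atoms closed under taking supersets. Its **generators** are its minimal members. We write $\langle G\rangle$ for the set of atoms containing a member of $G$.

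The co-informations on $\Omega$ are exactly the functions $\mu(J)$ with $J$ an ideal [3, Theorem 15]. The entropy expressions without multiplicity are exactly the functions $\mu(R)$ with $R\subseteq\Delta\Omega$ [3, Corollary 16]. We identify each quantity with its set of atoms.

**Definition 3.** Let $R\subseteq\Delta\Omega$ and $P\in\{-1,1\}$. Then $R$ has **fixed parity** $P$ if $P\mu(R)\ge0$ for every distribution. It has **strongly fixed parity** $P$ if there is a finite list of atoms $W_\alpha$, with repetition allowed, such that for every distribution
$$P\mu(R)=\sum_\alpha(-1)^{|W_\alpha|}\mu(\langle W_\alpha\rangle).$$
An ideal is **strongly mixed** if it has generators of both even and odd degree.

For ideals, this form of strong parity is the recursive definition of [3], expanded down to single generators as in the proof of their Theorem 29. We apply it unchanged to other sets of atoms. Theorems 29 and 31 of [3] state that, for ideals,
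$$\text{strongly fixed parity}\ \Longrightarrow\ \text{fixed parity}\ \Longrightarrow\ \text{not strongly mixed}.$$

### B. Balances

**Definition 4.** The **balance** of $R$ on an atom $W$ is
$$\chi_R(W)=\sum_{S\in R,\ S\subseteq W}(-1)^{|S|}.$$
We also write $\nu(W)=(-1)^w\mu(\langle W\rangle)$.

The balance is the number of even atoms of $R$ inside $W$ minus the number of odd ones. It does not involve the probabilities, which enter only through $\nu$. The sign of $\nu$ below is Lemma 26 of [3].

**Proposition 5.** *We have $\nu\ge0$, and for every $R\subseteq\Delta\Omega$,*
$$\mu(R)=\sum_{W\in\Delta\Omega}\chi_R(W)\,\nu(W).\tag{1}$$
*Moreover, $R$ has strongly fixed parity $P$ if and only if $P\chi_R(W)\ge0$ for every atom $W$.*

**Example 6.** The XOR ideal has balance $0$ on pairs, $-1$ on triples and $-3$ on $1234$, so it has strongly fixed parity $-1$. The ideal $\langle14,23\rangle$ has balance $1$ on $14$ and $-1$ on $1234$, so it is not strongly fixed-parity.

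## III. Comparing the Measures of Ideals

Strong parity uses only the fact that $\nu$ is non-negative. To go further, we compare its values on neighbouring atoms.

**Lemma 7.** *For every distribution and every atom $W$ of degree $w\ge3$,*
$$\nu(W)\le2\ln w\sum_{i\in W}\nu(W-i).$$

A balance of the wrong sign can therefore be offset by the balances immediately beneath it. This can be repeated, provided nothing remains to be offset in degree 2.

**Definition 8.** We say that $R$ has **compensated parity** $P$ if there is a function $b:\Delta\Omega\to[0,\infty)$, vanishing in degree 2, such that for every atom $W$,
$$P\chi_R(W)+b(W)\ \ge\ 2\ln n\sum_{i\notin W}b(W+i).\tag{2}$$

The condition can be checked in one pass from degree $n$ down to degree 2, taking each $b(W)$ as small as (2) allows.

**Theorem 9** (Compensated parity). *Strongly fixed parity $P$ implies compensated parity $P$, which implies fixed parity $P$.*

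**Example 10.** Let $n=9$, and let $R$ consist of all atoms of degree 4, 5 or 9. Its balances in degrees $2,\dots,9$ are $0,0,1,4,9,14,14,-1$, so $R$ is not strongly fixed-parity. Taking $b(\Omega)=1$ and $b=0$ elsewhere satisfies (2) with $P=1$, since $14>2\ln9$. Hence $\mu(R)\ge0$ for every distribution.

## IV. Counting Fixed-Parity Systems

### A. Co-informations

Let $N=\binom n{\lfloor n/2\rfloor}$. We first show that the necessary condition confines almost all ideals satisfying it to a single middle degree.

**Proposition 11.** *Apart from $o(2^N)$ exceptions, every ideal which is not strongly mixed has all its generators in degree $\lfloor n/2\rfloor$, or all in degree $\lceil n/2\rceil$.*

Suppose that about half of the atoms of degree $k$ are generators. For large $W$, the balance is then close to $(-1)^k\left(\frac kw-\frac12\right)\binom wk$. This changes sign at $w=2k$, so the middle degrees lie exactly at the transition.

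**Proposition 12.** *Let $G$ be a uniformly random set of atoms of degree $k$, and let $J=\langle G\rangle$.*

1. *If $n=2k-1$, then $J$ has strongly fixed parity $(-1)^k$ with probability $1-o(1)$.*
2. *If $n=2k$, then $J$ has compensated parity $(-1)^k$ with probability $1-o(1)$, and strongly fixed parity with probability $\frac12+o(1)$.*
3. *If $n=2k+1$, then with probability $1-o(1)$ the uniform distribution gives $(-1)^k\mu(J)<0$, and $J$ does not have fixed parity.*

In the last case, the uniform distribution produces the sign opposite to that of every generator. Together, the two propositions give our first main result.

**Theorem 13** (Number of fixed-parity co-informations). *The number of ideals in $\Delta\Omega$ with each of the following properties is $(C+o(1))2^N$, with $C$ as shown.*

| Property | $n$ even | $n$ odd |
|---|:-:|:-:|
| Strongly fixed parity | $1/2$ | $1$ |
| Compensated parity | $1$ | $1$ |
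| Fixed parity | $1$ | $1$ |
| Not strongly mixed | $1$ | $2$ |

No sufficient condition can therefore detect more than $2+o(1)$ times as many co-informations as strong parity does, or more than $1+o(1)$ times as many when $n$ is odd. Compensated parity attains both limits. We can also read off the usual sign.

**Corollary 14.** *Almost all fixed-parity co-informations on $n$ outcomes are non-positive if $n\equiv1,2\pmod4$, and non-negative if $n\equiv0,3\pmod4$.*

For comparison, the total number of ideals is $2^N\exp(\Theta(2^{n/2}/\sqrt n))$, by Korshunov's formula [7, Theorem 1.1].

### B. Entropy expressions

We now consider all $2^{2^n-n-1}$ subsets of $\Delta\Omega$. Let $\phi^{\rm str}_n$, $\phi^{\rm comp}_n$ and $\phi^{\rm fix}_n$ be the proportions with strongly fixed, compensated and fixed parity. Put
$$\gamma=4-2\sqrt2\approx1.1716,\qquad \Lambda=n\gamma^n\ln\left(1+\frac1{\sqrt2}\right).$$

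**Theorem 15** (Number of fixed-parity expressions). *We have*
$$-\ln\phi_n^{\rm str}=\bigl(1+O(n^{-1/4})\bigr)\Lambda.$$
*There are constants $C_1,C_2>0$ such that, for all sufficiently large $n$,*
$$\left(1-\frac{C_1}{\ln n}\right)\Lambda\ \le\ -\ln\phi_n^{\rm fix}\ \le\ -\ln\phi_n^{\rm comp}\ \le\ \left(1-\frac{C_2}{\ln n}\right)\Lambda.$$

The constants have an informal explanation. The balances of a random expression are sums of independent signs. Raising all of them by $\tau$ standard deviations costs a factor of about $\exp(-\tau^2\gamma^n/2)$ in probability. Roughly $2^ne^{-\tau^2/2}$ balances then remain negative, and correcting these becomes affordable when their number falls to $\gamma^n$. For that value of $\tau$ we have $\tau^2\gamma^n/2=\Lambda$.

The three exponents agree to first order, but the second-order term separates strong parity from the other two.

**Corollary 16.** *Both $\phi_n^{\rm fix}/\phi_n^{\rm str}$ and $\phi_n^{\rm comp}/\phi_n^{\rm str}$ are $\exp(\Theta(n\gamma^n/\ln n))$.*

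In particular, almost no fixed-parity entropy expression is strongly fixed-parity.

## V. Conclusion

We have counted the information quantities whose sign is determined by structure alone, and so measured the room for improvement in the sign theorems of [3]. For co-informations this room is asymptotically a factor of two. It lies in the sufficient condition for even $n$ and in the necessary condition for odd $n$. For entropy expressions without multiplicity, the sufficient condition can be improved by a factor $\exp(\Theta(n\gamma^n/\ln n))$.

Compensated parity is not a full characterisation, as it still misses $\langle14,23\rangle$. We have not determined whether it detects most fixed-parity entropy expressions. Our counts also allow any number of variables, and the count for a bounded number of variables is a separate question.

## Appendix A. Background on the Measure

**Lemma 17.** *For every atom $S$ and all weights $p_i\ge0$,*
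$$(-1)^{|S|}\mu(S)=\int_0^\infty\prod_{i\in S}(1-e^{-tp_i})\,\frac{dt}{t^2}.$$

In particular, $\mu$ is homogeneous of degree one, so we need not normalise $p$ when studying signs. When $p_i=1$ for all $i\in S$ and $|S|=m$, we write the integral as
$$A_m=\int_0^\infty(1-e^{-t})^m\,\frac{dt}{t^2}.$$

**Lemma 18.** *The sequence $(A_m)_{m\ge2}$ is decreasing, and $A_m=1/\ln m+O(1/\ln^2m)$.*

We use three standard inequalities for a vector $\varepsilon$ of independent $\pm1$ variables. Norms and distances are Euclidean.

- **Hoeffding [6].** For a vector $u\ne0$ and $x\ge0$, we have $\Pr(u\cdot\varepsilon-\mathbb E\,u\cdot\varepsilon\ge x)\le\exp(-x^2/(2\|u\|^2))$.
- **Harris [5].** Increasing events $E_i$ satisfy $\Pr(\bigcap_iE_i)\ge\prod_i\Pr(E_i)$.
- **Talagrand [14, Section 4.1].** If $\varepsilon$ is uniform and $\mathcal K$ is a non-empty convex set, then $\Pr(\varepsilon\in\mathcal K)\,\mathbb E\exp(\operatorname{dist}(\varepsilon,\mathcal K)^2/16)\le1$.

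By Jensen's inequality, the last of these gives
$$\Pr(\varepsilon\in\mathcal K)\le\exp\bigl(-\mathbb E\operatorname{dist}(\varepsilon,\mathcal K)^2/16\bigr).\tag{3}$$

## Appendix B. Proofs for Results

In the asymptotic arguments $n$ is sufficiently large, and $c$ denotes a positive constant which may change between occurrences.

### Proof of Lemma 17

The product equals $f(t)=\sum_{T\subseteq S}(-1)^{|T|}e^{-tp(T)}$. It is bounded, and it is $O(t^2)$ at zero. Since $|S|\ge2$, we have $\sum_T(-1)^{|T|}p(T)=0$. Integration by parts therefore gives
$$\int_0^\infty\frac{f(t)}{t^2}\,dt=\int_0^\infty\frac{f'(t)}t\,dt=\sum_{T:\,p(T)>0}(-1)^{|T|}p(T)\int_0^\infty\frac{e^{-t}-e^{-tp(T)}}t\,dt.$$
The last integral is $\ln p(T)$, by Frullani's formula. ∎

### Proof of Lemma 18

Monotonicity is clear. With $L=\ln m$,
$$A_m-\frac1L=\int_0^L\frac{(1-e^{-t})^m}{t^2}\,dt-\int_L^\infty\frac{1-(1-e^{-t})^m}{t^2}\,dt.$$
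The second integrand is at most $me^{-t}/L^2$. The first is at most $\exp(-(m-2)/\sqrt m)$ on $[0,L/2]$, and at most $4L^{-2}\exp(-e^{L-t})$ on $[L/2,L]$. Each of the three ranges contributes $O(L^{-2})$. ∎

### Proof of Proposition 5

Let
$$\pi_t(W)=\prod_{i\in W}(1-e^{-tp_i})\prod_{i\notin W}e^{-tp_i}.$$
This is the probability that $W$ is the set of outcomes seen by time $t$, when the outcomes arrive as independent Poisson processes of rates $p_i$. The product in lemma 17 is $\sum_{W\supseteq S}\pi_t(W)$. Summing over $S\in R$ gives
$$\mu(R)=\sum_{W\in\Delta\Omega}\chi_R(W)\int_0^\infty\pi_t(W)\,\frac{dt}{t^2}.$$
The balance of $\langle V\rangle$ is $(-1)^{|V|}$ on $V$ and zero elsewhere. Hence
$$\nu(V)=\int_0^\infty\pi_t(V)\,\frac{dt}{t^2}\ge0,\tag{4}$$
and (1) follows.

By (4), $\nu(W)>0$ exactly when $W$ lies in the support of $p$. This makes the functions $\nu(W)$ linearly independent: given a non-trivial combination, choose a minimal $W$ with non-zero coefficient and a distribution with support $W$. The integer coefficients in (1) are therefore unique. Strongly fixed parity $P$ says precisely that they are non-negative after multiplication by $P$. ∎

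### Proof of Lemma 7

We may assume $\nu(W)>0$. For $i\in W$ put $y_i(t)=1/(e^{tp_i}-1)$, so that $\pi_t(W-i)=y_i(t)\pi_t(W)$. The function $\psi(y)=y\ln(1+1/y)$ is strictly increasing and concave, and
$$t\frac d{dt}\ln\pi_t(W)=\sum_{i\in W}\psi(y_i(t))-t\,p(\Omega\setminus W).$$
Integrating (4) by parts and discarding the last term gives
$$\nu(W)=\int_0^\infty\frac{d\pi_t(W)}{dt}\,\frac{dt}t\le\int_0^\infty\pi_t(W)\sum_{i\in W}\psi(y_i(t))\,\frac{dt}{t^2}.$$

Put $x=\sum_{i\in W}\nu(W-i)/\nu(W)$. Choose $t$ with density $\pi_t(W)/(t^2\nu(W))$, and choose $i\in W$ uniformly. Then $y_i(t)$ has mean $x/w$, so Jensen's inequality gives
$$1\le w\,\psi(x/w)=x\ln(1+w/x).$$
The right side is strictly increasing in $x$. At $x=1/(2\ln w)$ it is at most 1, because $1+2w\ln w\le w^2$. Hence $x\ge1/(2\ln w)$. ∎

### Proof of Theorem 9

For the first implication take $b=0$. For the second, multiply (2) by $\nu(W)$ and sum over $W$. By (1) and lemma 7,
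$$P\mu(R)\ge\sum_{|V|\ge3}b(V)\Bigl(2\ln n\sum_{i\in V}\nu(V-i)-\nu(V)\Bigr)\ge0.\qquad∎$$

### Proof of Proposition 11

The generators of an ideal form an antichain, so we count antichains of subsets of $\Omega$ whose sizes are all congruent modulo 2. Let $L_j$ be the family of $j$-subsets of $\Omega$. The **shadow** $\partial D$ of $D\subseteq L_j$ will mean the family of $(j-2)$-subsets of members of $D$. For $j\ge n/2+1$, put
$$\alpha_j=\begin{cases}1+1/n,&j=n/2+1,\\1-2/n,&j\ge(n+3)/2.\end{cases}$$

**Lemma 19.** *Let $n$ be sufficiently large, $n/2+1\le j\le n$ and $g\ge0$. There is a family $\mathcal C$ of subsets of $L_j$, called containers, such that every $D\subseteq L_j$ with $|\partial D|=g$ lies in a container, and*
$$\sum_{C\in\mathcal C}2^{|C|}\le2^{\alpha_jg}.$$

*Proof.* For $g=0$ take $\mathcal C=\{\varnothing\}$. Suppose $g>0$. Each $j$-set has a shadow of size $d=\binom j2\ge n^2/8$, and each $(j-2)$-set lies in $d'=\binom{n-j+2}2$ members of $L_j$. We have $d'/d=1$ when $j=n/2+1$, and $d'/d\le1-4/(n+3)$ otherwise.

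Join two members of $L_j$ when their shadows meet. Closed neighbourhoods in this graph have size at most $n^4$. We first cover the *connected* sets $D$ by containers with
$$\sum_C2^{|C|}\le2^{(\alpha_j-1/(2n))g}.\tag{5}$$

*Case $g\le n^{5/2}$.* The shadows of two distinct $j$-sets share at most $n$ members. Hence any $s\le d/n$ members of $D$ have a shadow of size at least $sd-\binom s2n\ge sd/2$. For $s=\lfloor d/n\rfloor$ this would exceed $g$. So $|D|<d/n$, and taking $s=|D|$ gives $|D|\le2g/d$. Let each $D$ be its own container. The sum in (5) is then at most $2^{(n+1)2g/d}=2^{O(g/n)}$, which suffices.

*Case $g>n^{5/2}$.* Put $g'=(1+1/(4n))g$. We build a set $T\subseteq D$, starting from one member and writing $F=\partial T$. While some $v\in D$ satisfies $|\partial\{v\}\cap F|<d|F|/g'$, add it to $T$.

Each addition multiplies $g'-|F|$ by at most $1-d/g'$, and this quantity never falls below $g/(4n)$. The process therefore stops with $|T|=O(g\ln n/n^2)$. At that point $D$ lies in
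$$C(T)=\{v\in L_j:\ |\partial\{v\}\cap F|\ge d|F|/g'\}.$$
Counting containments between $C(T)$ and $F$ gives $|C(T)|\le g'd'/d$.

To count the possible $T$, choose a maximal $T_0\subseteq D$ whose members have pairwise disjoint shadows. Then $|T_0|\le g/d$, and every member of $D$ is within distance 1 of $T_0$. Since $D$ is connected, $T_0\cup T$ is connected by steps of length at most 3.

Let $\ell=O(g\ln n/n^2)$ be an integer bound for $|T_0\cup T|$. We can specify $T$ by touring a spanning tree in $2\ell$ such steps, with pauses allowed, and marking the steps which end in $T$. This leaves at most $2^n(2n^{12})^{2\ell}=2^{o(g/n)}$ possibilities. Together with the bound on $|C(T)|$, this proves (5).

*General $D$.* The components of $D$ have disjoint shadows, whose sizes are at least $d$ and sum to $g$. Use the union of their containers. Summing over all lists of shadow sizes, (5) gives a total of at most
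$$2^{\alpha_jg}\sum_{m\ge1}\Bigl(\sum_{x\ge d}2^{-x/(2n)}\Bigr)^m\le2^{\alpha_jg},$$
because the inner sum is $O(n2^{-n/16})$. ∎

We now combine the layers. Let $\Gamma_kB$ be the family of $k$-sets comparable with a member of $B$. For $k\ge n/2-1$, put
$$Z_k=\sum_B2^{-|\Gamma_kB|},$$
where $B$ ranges over the antichains in $L_{k+2}\cup L_{k+4}\cup\cdots$, including the empty one.

For $j=k+2,k+4,\dots$, let $D_j$ consist of the $j$-sets contained in a member of $B$. Put $g_j=|\partial D_j|$, with $g_j=0$ for $j>n$. The sets $D_j$ determine $B$, and we have $\partial D_{j+2}\subseteq D_j$ and $g_{k+2}=|\Gamma_kB|$.

Fix the numbers $g_j$ and choose the sets $D_j$ from the top down. Each $D_j$ lies between $\partial D_{j+2}$ and a container, so it has at most $2^{\alpha_jg_j-g_{j+2}}$ possibilities. Multiplying these bounds and summing over the $g_j$ gives
$$Z_k\le\prod_j\sum_{g_j}2^{(\alpha_j-1)g_j}.$$
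Each $g_j$ is zero or lies between $n^2/8$ and $\binom n{j-2}$. Hence
$$Z_k\le\bigl(1+O(n2^{-n/4})\bigr)^n=1+o(1)\qquad\text{for }k\ge(n-1)/2.$$
For even $n$ we likewise obtain $Z_{n/2-1}=O(M2^{M/n})$, where $M=\binom n{n/2-1}=Nn/(n+2)$.

Now split an antichain with sizes congruent to $k$ into its parts $B^+$ above $L_k$, $B^-$ below $L_k$, and $B^0$ in $L_k$. The families $\Gamma_kB^+$, $\Gamma_kB^-$ and $B^0$ are pairwise disjoint. After complementing the members of $B^-$, we see that there are at most $2^{\binom nk}Z_kZ_{n-k}$ such antichains.

For odd $n$, take $k=(n\pm1)/2$. Each congruence class then has at most $(1+o(1))2^N$ antichains. For even $n$, the same bound holds for $k=n/2$, while $k=n/2-1$ gives $O(N2^{N(n+1)/(n+2)})=o(2^N)$. Each middle layer already supplies $2^N$ antichains, so only $o(2^N)$ others remain. ∎

### Proof of Proposition 12

Let $G_W$ consist of the members of $G$ contained in $W$. Let $h_W$ be the number of $(k+1)$-subsets of $W$ outside $J$. With probability $1-o(1)$, the following hold.

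- Every $(k+2)$-set lies in $J$. The failure probability is at most $2^n2^{-\binom{k+2}2}$.
- We have $h_\Omega\le n^{-1/8}\sqrt N$. This follows from Markov's inequality, as $\mathbb Eh_\Omega\le N2^{-k-1}=O(n^{-1/4}\sqrt N)$.
- For all $W$, the error $e_W=|G_W|-\frac12\binom wk$ satisfies $|e_W|\le\sqrt{n\binom wk}$. By Hoeffding's inequality, the failure probability is at most $2^{n+1}e^{-2n}$.

Assume these, and put $a(W)=(-1)^k\chi_J(W)$. Then $a(W)=0$ for $w<k$. For $w\ge k$, the identity $\sum_{i>k}(-1)^{i-k}\binom wi=-\binom{w-1}k$ gives
$$a(W)=|G_W|+h_W-\binom{w-1}k=\Bigl(\frac kw-\frac12\Bigr)\binom wk+h_W+e_W.\tag{6}$$

The first form shows that $a(W)\ge0$ for $w=k$ and $w=k+1$. For $k+2\le w\le2k-1$, the main term of the second form is at least $|e_W|$ times
$$\Bigl(\frac kw-\frac12\Bigr)\sqrt{\frac1n\binom wk}.$$
This tends to infinity uniformly in $w$. Indeed, for $w\le3k/2$ the first factor is at least $1/6$ and $\binom wk\ge k^2/2$. For larger $w$, the first factor is at least $1/(2n)$ and $\binom wk\ge(3/2)^k$. Thus $a(W)\ge0$ whenever $w\le2k-1$, which proves part 1.

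A distribution whose support is a generator gives $(-1)^k\mu(J)>0$. So $(-1)^k$ is the only possible fixed parity.

Let $n=2k$. Strong parity now holds exactly when $a(\Omega)=|G|-N/2+h_\Omega$ is non-negative. Since $h_\Omega=o(\sqrt N)$, the central limit theorem gives this probability $\frac12+o(1)$. Moreover, (6) gives
$$a(\Omega)\ge-\sqrt{nN},\qquad a(\Omega-i)\ge(1-o(1))\frac N{4n}\quad\text{for every }i.$$
Hence (2) holds with $b(\Omega)=\sqrt{nN}$ and $b=0$ elsewhere. This proves part 2.

Let $n=2k+1$, and take all $p_i=1$. Then $\nu(\Omega)=A_n$, and
$$\sum_{W\in\Delta\Omega}\nu(W)\le\int_0^\infty\min(1,n^2t^2)\,\frac{dt}{t^2}=2n.$$
The terms $h_W+e_W$ therefore contribute $O(n^{3/2}\sqrt N)$ to (1).

The main term of (6) at $W=\Omega$ is $-N/(2n)$. To bound the others, put $m=\lfloor k/2\rfloor$. For $k\le w<n$,
$$\frac{\binom wk}{\binom nk}=\frac{\binom wm}{\binom nm}\prod_{v=w+1}^n\frac{v-k}{v-m}\le\Bigl(\frac34\Bigr)^{n-w}\frac{\binom wm}{\binom nm}.$$
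Also $0\le k/w-1/2\le(n-w)/(2k)$. The main term at $W$ is thus $O(N/n)\binom wm/\binom nm$.

Averaging the identity $A_m=\sum_{W\supseteq S}\nu(W)$ over all $m$-sets $S$ gives
$$\sum_{W\ne\Omega}\nu(W)\binom wm\Big/\binom nm=A_m-A_n.$$
It follows that
$$(-1)^k\mu(J)\le-\frac N{2n}\bigl(A_n-O(A_m-A_n)\bigr)+O(n^{3/2}\sqrt N).$$
By lemma 18, $A_n\sim1/\ln n$ while $A_m-A_n=O(1/\ln^2n)$. The right side is therefore negative, which proves part 3. ∎

### Proof of Theorem 13 and Corollary 14

Each property in the table implies the next. By proposition 11, it suffices to count ideals generated in a single middle degree. There are $2^N-1$ of these for each such degree, and proposition 12 gives the proportions with each property. It also shows that all but $o(2^N)$ of the fixed-parity ideals have parity $(-1)^{\lceil n/2\rceil}$. ∎

### Proof of Theorem 15

Choose $R\subseteq\Delta\Omega$ uniformly. For each atom $S$, put $\varepsilon_S=(-1)^{|S|}(2\cdot\mathbf 1_{S\in R}-1)$. These are independent uniform signs. All sums involving them run over atoms, and
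$$2\chi_R(W)=\sum_{S\subseteq W}\varepsilon_S+w-1.\tag{7}$$
Set $\theta=1/\sqrt2$, $r=\sqrt2-1$ and $\tau=\sqrt{2n\ln(1+\theta)}$. We will use the identities
$$\gamma=1+r^2=\frac2{1+\theta},\qquad r=\frac\theta{1+\theta},\qquad2^ne^{-\tau^2/2}=\gamma^n,\qquad\Lambda=\frac{\tau^2\gamma^n}2.$$

#### Part I: constructing many expressions

Let $\delta$ be either $0$ or $\tau/(100\ln n)$. Put $s=\lceil\sqrt n\rceil$ and $Y_W=\theta^w\sum_{S\subseteq W}\varepsilon_S$. Call $W$ *large* if $w\ge s$. Let $E$ be the event that:

- (a) $\varepsilon_S=1$ whenever $|S|\le s$;
- (b) $Y_W\ge-\delta$ for every large $W$;
- (c) $Y_W+Y_{W'}\ge\tau/20$ for all distinct large $W,W'$ with $|W\triangle W'|\le2$.

*Step 1: consequences of $E$.* By (7), we have $\chi_R(W)\ge2^{w/2}Y_W/2$. If $\delta=0$, then (a) and (b) make all balances non-negative, so $R$ has strongly fixed parity.

Suppose $\delta>0$. Call $V$ *negative* if $Y_V<0$; by (a), this requires $|V|>s$. Put $b(V)=2^{|V|/2}\delta/2$ on negative atoms and $b=0$ elsewhere. We check (2) with $P=1$.

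If $W$ is negative, the left side of (2) is non-negative by (b), and the right side vanishes by (c). If $W$ is not negative, then (c) shows that at most one set $W+i$ is negative. If none is, there is nothing to check. If one is, then $W$ is large and (c) gives $Y_W\ge\tau/20$, so
$$\chi_R(W)\ge\frac{\tau}{40}2^{w/2}\ge\frac{\sqrt2\,\tau}{100}2^{w/2}=2\ln n\cdot b(W+i).$$
Thus $R$ has compensated parity.

*Step 2: biasing the signs.* Let $Q$ be the product measure under which $\varepsilon_S$ has mean
$$m_S=\begin{cases}1,&|S|\le s,\\(\tau-\delta)r^{|S|},&|S|>s.\end{cases}$$
For large $W$ we claim that
$$\mathbb E_QY_W\ge\theta^w(\tau-\delta)(1+r)^w=\tau-\delta.$$
To see this, compare $m_S$ with $(\tau-\delta)r^{|S|}$ over all subsets $S$ of $W$, taking $m_S=0$ for $|S|\le1$. The subsets of size below $\ln n$ have a total shortfall of at most $\tau(n+1)^{\ln n}$. Each subset of size between $\ln n$ and $s$ has a surplus of at least $1/2$, since $\tau r^{\ln n}\to0$. There are at least $2^s-(n+1)^{\ln n}$ of the latter, which proves the claim.

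The coefficient vector of $Y_W$ has norm at most 1. By Hoeffding's inequality, each condition in (b) fails with $Q$-probability at most $e^{-\tau^2/2}$.

For $W\ne W'$, the coefficient vector of $Y_W+Y_{W'}$ has squared norm at most $2+2\theta$. A failure in (c) needs a deviation of at least $(1.95-o(1))\tau$, and $1.95^2/(2+2\theta)>1.1$. Each of the at most $n^22^n$ conditions in (c) thus fails with probability at most $e^{-1.1\tau^2/2}$.

The failure probabilities are each at most $1/2$, and they sum to at most $(1+o(1))\gamma^n$. All the conditions are increasing, so Harris's inequality gives $Q(E)\ge e^{-3\gamma^n}$.

*Step 3: removing the bias.* The density of $Q$ with respect to the uniform measure is $f=\prod_S(1+m_S\varepsilon_S)$. With $\eta=n^{-1/2}$, Hölder's inequality gives
$$-\ln\Pr(E)\le\frac1\eta\ln\mathbb Ef^{1+\eta}-\Bigl(1+\frac1\eta\Bigr)\ln Q(E).$$
Each of the $e^{o(n)}$ atoms with $|S|\le s$ contributes $\ln2$ to the first term. For the others we have $m_S=o(\eta)$, so Taylor expansion gives a contribution $(1+O(\eta))m_S^2/2$. Since $\sum_{S\subseteq\Omega}r^{2|S|}=\gamma^n$,
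$$-\ln\Pr(E)\le\bigl((1-\delta/\tau)^2+O(n^{-1/2})\bigr)\Lambda.$$
The two choices of $\delta$ give the required upper bounds on $-\ln\phi_n^{\rm str}$ and $-\ln\phi_n^{\rm comp}$.

#### Part II: bounding the number of expressions

Let $n^{-1/4}\le\xi=o(1)$. Let $\beta_2,\dots,\beta_n$ be positive weights, all $O(\ln n)$, with $|\beta_j-1|\le\xi$ for $j\ge n/10$. For every $W\subseteq\Omega$, now define
$$Y_W=\theta^w\sum_{S\subseteq W}\beta_{|S|}\varepsilon_S.$$
Let $\mathcal E$ be the event that $Y_W\ge-n^2\theta^w$ for all $W$. We will show that
$$\Pr(\mathcal E)\le\exp\bigl(-(1-O(\xi))\Lambda\bigr).\tag{8}$$

This gives both remaining bounds. If $R$ has strongly fixed parity $P$, then (7) shows that $P\varepsilon\in\mathcal E$, with $\beta_j=1$ and $\xi=n^{-1/4}$.

If $R$ has fixed parity $P$, take $p_i=1$ on an atom $W$ and $p_i=0$ elsewhere. Möbius inversion gives $\mu(\Delta\Omega)=w\ln w$, so
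$$2\mu(R)=\sum_{S\subseteq W}A_{|S|}\varepsilon_S+w\ln w.$$
Hence $P\varepsilon\in\mathcal E$ with $\beta_j=A_j\ln n$. By lemma 18, we may take $\xi$ to be a constant multiple of $1/\ln n$. In both cases, the two choices of $P$ cost only a factor of 2.

*Step 1: the average.* In $\bar Y=2^{-n}\sum_WY_W$, the coefficient of $\varepsilon_S$ is
$$\beta_{|S|}2^{-n}\theta^{|S|}(1+\theta)^{n-|S|}=\beta_{|S|}\gamma^{-n}r^{|S|}.$$
Under the probability weights $\gamma^{-n}r^{2|S|}$ on all subsets of $\Omega$, the size $|S|$ is binomial with parameter $r^2/\gamma=0.146\ldots$. It therefore lies in $[n/10,n/5]$ except with probability $e^{-cn}$. It follows that $\operatorname{Var}\bar Y\le(1+O(\xi))\gamma^{-n}$. By Hoeffding's inequality, for any constant $C$,
$$\Pr\bigl(\bar Y\ge(1-C\xi)\tau\bigr)\le\exp\bigl(-(1-O(\xi))\Lambda\bigr).\tag{9}$$

*Step 2: splitting by degree.* Write $Y_W=U_W+v_W\cdot\zeta$. Here $U_W$ collects the atoms of degree at most $n/5$, and $\zeta$ is the vector of the remaining signs. The vectors $v_W$ have non-negative entries, and the binomial estimate of step 1 gives
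$$\Bigl\|2^{-n}\sum_Wv_W\Bigr\|^2\le\gamma^{-n}e^{-cn}.\tag{10}$$

Call $W$ *typical* if $w\ge0.45n$. All but a fraction $e^{-cn}$ of sets are typical. All but a fraction $e^{-cn}$ of the subsets of a typical $W$ have size above $n/5$, so $\|v_W\|=1+O(\xi)$.

For typical $W$, put $u_W=v_W/\|v_W\|$. Its entries are at most $e^{-cn}$. Counting common subsets of typical $W$ and $W'$ gives
$$0\le u_W\cdot u_{W'}\le2\theta^{|W\triangle W'|}.\tag{11}$$

Put $x=(1-\xi)\tau$, $q=e^{-x^2/2}$ and $K=2^nq=\gamma^ne^{\Theta(\xi n)}$. For typical $W$,
$$qe^{-O(\sqrt n)}\le\Pr(u_W\cdot\zeta\le-x)\le q.\tag{12}$$
The upper bound is Hoeffding's inequality. For the lower bound, put $\lambda=x+3$ and reweight the uniform measure by $e^{-\lambda u_W\cdot\zeta}$. Since the entries of $u_W$ are exponentially small, the normalising constant is $\prod_S\cosh(\lambda u_{W,S})=e^{\lambda^2/2+o(1)}$.

Under the new measure, $u_W\cdot\zeta$ has mean $-\lambda+o(1)$ and variance at most 1. By Chebyshev's inequality, it lies in $[-\lambda-3,-\lambda+3]$ with probability at least $1/2$. The original probability of this interval is at least $\frac12e^{\lambda^2/2-\lambda(\lambda+3)+o(1)}$, which proves (12).

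Now condition on the signs of degree at most $n/5$. Call a typical $W$ *low* if $U_W\le(x-2)\|v_W\|$, and *high* otherwise.

*Step 3: the case of at least $2^n/n$ low sets.* For typical $W$ we have $n^2\theta^w\le\|v_W\|$. On $\mathcal E$, the vector $\zeta$ therefore lies in the convex set
$$\mathcal K=\{z:\ u_W\cdot z\ge1-x\text{ for every low }W\},$$
which contains the origin.

Let $\mathcal V$ be the random family of low sets with $u_W\cdot\zeta\le-x$, and put $y=\sum_{W\in\mathcal V}u_W$. Every $z\in\mathcal K$ satisfies $y\cdot(z-\zeta)\ge|\mathcal V|$. Applying the Cauchy–Schwarz inequality twice gives
$$(\mathbb E|\mathcal V|)^2\le\mathbb E\|y\|^2\;\mathbb E\operatorname{dist}(\zeta,\mathcal K)^2.\tag{13}$$
By (12), we have $\mathbb E|\mathcal V|\ge Ke^{-O(\sqrt n)}$. Next we bound
$$\mathbb E\|y\|^2=\sum_{W,W'\text{ low}}(u_W\cdot u_{W'})\Pr(W,W'\in\mathcal V).$$

There are at most $2^ne^{O(\ln^2n)}$ pairs with $|W\triangle W'|\le2\log_2n$, and each contributes at most $q$. For any other pair, (11) gives $u_W\cdot u_{W'}\le2/n$. Hoeffding's inequality for $u_W+u_{W'}$ then gives
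$$\Pr(W,W'\in\mathcal V)\le e^{-x^2/(1+2/n)}=O(q^2),$$
as $x^2=O(n)$. By (10), these pairs contribute in total
$$O(q^2)\Bigl\|\sum_Wv_W\Bigr\|^2=O(K^2\gamma^{-n}e^{-cn})=O(K),$$
because $K\gamma^{-n}=e^{o(n)}$.

Thus $\mathbb E\|y\|^2\le Ke^{O(\ln^2n)}$, and (13) yields
$$\mathbb E\operatorname{dist}(\zeta,\mathcal K)^2\ge Ke^{-O(\sqrt n)}\ge\gamma^ne^{cn^{3/4}}.$$
By (3), the conditional probability of $\mathcal E$ is at most $e^{-2\Lambda}$.

*Step 4: the case of fewer than $2^n/n$ low sets.* At least $(1-2/n)2^n$ sets are now high. Since the vectors $v_W$ are non-negative, (10) still holds when its sum is restricted to high sets. Hoeffding's inequality shows that
$$2^{-n}\sum_{W\text{ high}}v_W\cdot\zeta\ge-1,$$
except with conditional probability at most $\exp(-\gamma^ne^{cn}/2)\le e^{-2\Lambda}$.

Suppose that this inequality and $\mathcal E$ both hold. Using $Y_W\ge-n^2\theta^w$ for the sets which are not high, we obtain
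$$\bar Y\ge2^{-n}\sum_{W\text{ high}}U_W-1-n^2\gamma^{-n}\ge(1-C\xi)\tau$$
for a suitable constant $C$.

Averaging over the conditioned signs, steps 3 and 4 give
$$\Pr(\mathcal E)\le e^{-2\Lambda}+\Pr\bigl(\bar Y\ge(1-C\xi)\tau\bigr).$$
Together with (9), this proves (8) and the theorem. ∎

### Proof of Corollary 16

Subtract the estimates in theorem 15, and use $n^{-1/4}=o(1/\ln n)$. ∎
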